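# The admissible level of Gaussian matrix perturbations in an inexact generalized Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inexact generalized Newton method for a nonsmooth equation $F(x)=0$ in $\mathbb R^n$, $n\ge2$, when every entry of every iteration matrix receives an independent Gaussian error of fixed standard deviation $\sigma$. At a BD-regular solution where $F$ is semismooth, we prove local linear convergence with high probability if $\sigma^3\|V^{-1}\|_F^2\,\nu(V)$ is below an absolute constant for all $V$ in the B-differential. Here $\nu(V)^2=\|V^{-1}\|_F^2-\|V^{-1}\|^2$. For every list of singular values, a piecewise linear example shows that this condition is optimal up to the constant. For continuously differentiable equations, the threshold is determined up to absolute constants by a different quantity, $\sigma^2\|V^{-1}\|_F\,\nu(V)$. In both cases $\sigma$ may exceed the smallest singular value of $V$ by an arbitrarily large factor. When $\|V^{-1}\|_F/\|V^{-1}\|$ is large and $\sigma\|V^{-1}\|_F$ stays below a number less than one, we also find the asymptotic convergence factor and locate the transition at $\sigma\|V^{-1}\|_F=1/\sqrt2$.

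**Keywords** Nonsmooth equations · Inexact generalized Newton method · Random perturbation · B-differential · Linear convergence

**Mathematics Subject Classifications** 65H10 · 49M15 · 60B20

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, be locally Lipschitz continuous, and let $x^*$ solve

$$F(x)=0. \tag{1}$$

The generalized Newton method of Qi [14] replaces the Jacobian by an element of the B-differential. Martínez and Qi [10] combined it with the residual test of Dembo, Eisenstat and Steihaug [6]. Errors in the matrix itself were analyzed for smooth equations by Ypma [20] and Cătinaș [5], and for nonsmooth equations by Śmietański [16]. The iteration of [16] can be written as

$$(V_k+\tilde V_k)(x^{(k+1)}-x^{(k)})=-F(x^{(k)})+r_k,\qquad V_k\in\partial_BF(x^{(k)}), \tag{2}$$

where $r_k$ collects the residual and the error in the function value.

The explicit bounds on $\tilde V_k$ in [5, 16] are worst-case bounds, such as $\|\tilde V_k(V_k+\tilde V_k)^{-1}\|\le q<1$ at every step. We ask how large the perturbations may be if they are noise. We take

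$$\tilde V_k=\sigma G_k, \tag{3}$$

where the $G_k$ are independent matrices with independent standard normal entries and $\sigma>0$ is fixed. Since $\|G_k\|$ is about $2\sqrt n$, estimates by operator norms reach levels $\sigma$ of order $1/(\sqrt n\,\|V^{-1}\|)$.

Stochastic semismooth Newton methods [7, 11] and Hessian averaging [12] obtain fast local convergence by making the error small through sampling or averaging. Wu et al. [19] stabilize iterative refinement with an inaccurate solver by a line search. For a single linear system, the first-order theory of Stewart [17] gives the relative error $\sigma\|V^{-1}\|_F$, and Sankar, Spielman and Teng [15] bound $(V+\sigma G)^{-1}$ independently of $V$. To our knowledge, the level at which the iteration (2)–(3) stops converging has not been determined, even for linear equations.

The answer differs from the first-order prediction $1/\|V^{-1}\|_F$. Put

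$$\nu(V)=\big(\|V^{-1}\|_F^2-\|V^{-1}\|^2\big)^{1/2},$$

$$\underline\sigma(V)=\big(\|V^{-1}\|_F^2\,\nu(V)\big)^{-1/3},\qquad \overline\sigma(V)=\big(\|V^{-1}\|_F\,\nu(V)\big)^{-1/2}. \tag{4}$$

Then $1/(\sqrt n\|V^{-1}\|)\le1/\|V^{-1}\|_F\le\underline\sigma(V)\le\overline\sigma(V)$. Assume that $F$ is BD-regular and semismooth at $x^*$, and let $V$ range over $\partial_BF(x^*)$. We prove the following, with constants $c,C$ that depend neither on $F$ nor on $n$.

- If $\sigma\le c\min_V\underline\sigma(V)$ and the relative residuals are small, the method converges linearly, with probability tending to one as $x^{(0)}\to x^*$.
- If $\sigma\ge C\max_V\overline\sigma(V)$, $r_k=0$ and $x^{(0)}\neq x^*$, convergence to $x^*$ has probability zero.
- For continuously differentiable $F$ the threshold has order $\overline\sigma$. For any prescribed singular values there is a piecewise linear $F$ whose threshold has order $\underline\sigma$.

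For example, let $n=2$ and let the singular values be $1$ and $\varepsilon\ll1$. Both the worst-case and the first-order analysis stop at $\sigma\asymp\varepsilon$. The true threshold has order $\varepsilon^{1/2}$ for smooth equations and order $\varepsilon^{2/3}$ for the worst nonsmooth ones.

Section 2 contains definitions and facts about Gaussian variables. Section 3 reduces the problem to a single step, which is estimated in Section 4. The main theorems are proved in Section 5 and applied to convex minimization in Section 6.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, $S$ for the unit sphere, and $\hat x=x/\|x\|$. The letters $\gamma$, $g$, $G$ denote a standard Gaussian number, vector and matrix. Unless stated otherwise, $c$ and $C$ are positive absolute constants, which may change from line to line.

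The B-differential $\partial_BF(x)$ is the set of limits of Jacobians $F'(x_j)$ along sequences of differentiability points $x_j\to x$. The map $F$ is BD-regular at $x^*$ if $\partial_BF(x^*)$ contains no singular matrix.

**Assumption A** The map $F$ is BD-regular at $x^*$, and

$$\sup_{V\in\partial_BF(x)}\|F(x)-V(x-x^*)\|=o(\|x-x^*\|)\quad\text{as }x\to x^*.$$

The second condition is Assumption A2 of [16], and it follows from semismoothness. Assumption A is in force throughout.

A *run with tolerance* $\eta$ is a sequence satisfying (2), (3) and $\|r_k\|\le\eta\|F(x^{(k)})\|$, with a given $x^{(0)}\ne x^*$. The matrix $V_k$ is chosen by any measurable rule before $G_k$ is drawn, whereas $r_k$ may depend on $G_k$. A run is *exact* if all $r_k=0$. Runs are almost surely well defined.

The level $\sigma$ is *admissible* if there are $\eta,\delta,\theta,K>0$ and $q\in(0,1)$ such that every run with tolerance $\eta$ satisfies

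$$\mathbb P\big(\|x^{(k)}-x^*\|\le\delta q^k\ \text{for all }k\big)\ge1-K\|x^{(0)}-x^*\|^\theta.$$

The level is *destructive* if there is $\delta>0$ such that, almost surely, any given exact run has $\|x^{(k)}-x^*\|>\delta$ for infinitely many $k$. The parameters in these two definitions may depend on $F$, $n$ and $\sigma$.

We use four known facts.

**(G1)** [15] For every $V$, $\ \mathbb P(\|(V+\sigma G)^{-1}\|\ge t)\le2.35\sqrt n/(\sigma t)$.

**(G2)** [1] For every Gaussian vector $\xi$, $\ \mathbb P(\|\xi\|\le t)\le\mathbb P(\|\xi-\mathbb E\xi\|\le t)$.

**(G3)** (Rice formula, [2, Theorem 6.2]) Let $Y$ be a Gaussian random affine map of $\mathbb R^m$ whose linear part $Y'$ is almost surely nonsingular. On any open set where $Y(y)$ has a density $p_{Y(y)}$, the zero of $Y$ has density $p_{Y(y)}(0)\,\mathbb E\big[|\det Y'|\,\big|\,Y(y)=0\big]$.

**(G4)** For every matrix $R\ne0$, $\ \mathbb P(\|Rg\|\le t\|R\|_F)\le\sqrt e\,t$. This is Markov's inequality applied to $\mathbb E e^{-x\|Rg\|^2}\le(1+2x\|R\|_F^2)^{-1/2}$ with $x=1/(2t^2\|R\|_F^2)$.

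For $\zeta\in\mathbb C$ define $\kappa(\zeta)=\mathbb E\log|\gamma+\zeta|-\mathbb E\log|\gamma|$.

**Lemma 1** *For real $x,y$ we have $1-e^{-x^2/2}\le\kappa(x)\le x^2/2$ and $\kappa(x+iy)\ge c\min\{|y|,1\}$.*

*Proof* The variable $(\gamma+x)^2$ has the law $\chi^2_{1+2N}$, where $N$ is Poisson with mean $x^2/2$. Since $\mathbb E\log\chi^2_{j+2}-\mathbb E\log\chi^2_j=2/j$, we get $\kappa(x)=\mathbb E\sum_{0\le j<N}(2j+1)^{-1}$. This lies between $\mathbb P(N\ge1)$ and $\mathbb EN$. By (G2),

$$\kappa(x+iy)\ge\tfrac12\mathbb E\log(1+y^2/\gamma^2)\ge\tfrac12\log2\cdot\mathbb P(|\gamma|\le|y|).\qquad\square$$

## 3 Reduction to a single step

For a nonsingular $V$ and $h\in S$ put

$$z=z(V,h)=(V+\sigma G)^{-1}\sigma Gh,\qquad\lambda(V,h)=\mathbb E\log\|z\|.$$

Thus $z$ is the error after one step for the equation $Vx=0$, started at $h$. Let $\mathcal K$ be the set of limits of pairs $(V_j,(x_j-x^*)/\|x_j-x^*\|)$ with $x_j\to x^*$ and $V_j\in\partial_BF(x_j)$. It is a compact subset of $\partial_BF(x^*)\times S$.

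The next proposition adapts the logarithmic Lyapunov functions of stochastic stability theory [9].

**Proposition 2** *Let $\phi:S\to\mathbb R$ be continuous, and put $\Lambda(V,h)=\lambda(V,h)+\mathbb E\phi(\hat z)-\phi(h)$.*

*(i) If $\Lambda<0$ on $\mathcal K$, then $\sigma$ is admissible.*

*(ii) If $\Lambda>0$ on $\mathcal K$, then $\sigma$ is destructive.*

*(iii) Almost surely on the event that an exact run converges to $x^*$, all limit points of $k^{-1}\log\|x^{(k)}-x^*\|$ lie in $[\min_{\mathcal K}\lambda,\max_{\mathcal K}\lambda]$.*

*Proof* Take $x^*=0$. Let $N(x)=\|x\|e^{\phi(\hat x)}$ and $N(0)=0$, so that $N$ is comparable to the norm. Put

$$X(V,h,\Delta)=\log\frac{N\big((V+\sigma G)^{-1}(\sigma Gh+\Delta)\big)}{N(h)},\qquad\bar X(V,h,\varepsilon)=\sup_{\|\Delta\|\le\varepsilon}X(V,h,\Delta).$$

By (2), $\log N(x^{(k+1)})-\log N(x^{(k)})=X(V_k,\hat x^{(k)},\Delta_k)$ with $G=G_k$, where

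$$\Delta_k=\big(V_kx^{(k)}-F(x^{(k)})+r_k\big)/\|x^{(k)}\|.$$

By Assumption A, $\|\Delta_k\|$ is as small as we please when $\|x^{(k)}\|$ and $\eta$ are small. Moreover,

$$\frac{\|\sigma Gh+\Delta\|}{\|V+\sigma G\|}\le\|(V+\sigma G)^{-1}(\sigma Gh+\Delta)\|\le\|(V+\sigma G)^{-1}\|(\sigma\|G\|+\|\Delta\|).$$

By (G1) and the Cauchy–Schwarz inequality, $\mathbb Ee^{|X|/4}$ and $\mathbb Ee^{|\bar X|/4}$ are therefore uniformly bounded for bounded $V$, deterministic $\Delta$, and $\|\Delta\|,\varepsilon\le1$. When the arguments tend to $(V,h,0)$, both $X$ and $\bar X$ tend almost surely to $X(V,h,0)$. Hence their expectations tend to $\Lambda(V,h)$.

(i) By compactness there are $\delta,\varepsilon>0$ such that $\mathbb E\bar X(V,\hat x,\varepsilon)$ is bounded above by a negative number for $0<\|x\|\le\delta$ and $V\in\partial_BF(x)$. The exponential moment bound and Taylor's formula then give $\theta>0$ and $q<1$ with $\mathbb Ee^{\theta\bar X}\le q^\theta$. Decrease $\delta$ and choose $\eta$ so that $\|\Delta_k\|\le\varepsilon$ in this ball. A run that reaches $0$ stays there.

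Stop the process $(q^{-k}N(x^{(k)}))^\theta$ at the first $k$ with $\|x^{(k)}\|>\delta q^k$. The result is a nonnegative supermartingale, and its value on stopping is bounded below by a positive constant. So it stops with probability at most $K\|x^{(0)}\|^\theta$.

(ii) In an exact run $\Delta_k$ is known before $G_k$ is drawn, so almost surely no iterate equals $0$. As in (i), we obtain $\mathbb Ee^{-\theta X}\le q<1$ in a ball of radius $\delta$. Given the run up to $x^{(j)}$, the probability that $x^{(j)},\dots,x^{(j+k)}$ all lie in this ball is then at most a constant times $q^kN(x^{(j)})^{-\theta}$. Let $k\to\infty$.

(iii) Take $\phi=0$. The centered increments of $\log\|x^{(k)}\|$, multiplied by the indicator of $\|x^{(k)}\|\le\delta$, are martingale differences with bounded variances. Their averages tend to zero almost surely. On the event of convergence, the conditional means of the increments accumulate in $\lambda(\mathcal K)$. $\square$

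## 4 Estimates for one perturbed Newton step

Fix $V$, $\sigma$ and $h$. Let $a_1\ge\dots\ge a_n$ be the singular values of $A=\sigma V^{-1}$, and put

$$s=1/a_1,\qquad b=\sigma\nu(V),\qquad\bar b=\min\{b,1\},\qquad\tau=\|A\|_F^2=a_1^2+b^2.$$

In this notation,

$$\tau b=(\sigma/\underline\sigma(V))^3,\qquad\sqrt\tau\,b=(\sigma/\overline\sigma(V))^2. \tag{5}$$

By the orthogonal invariance of $G$ we may take $A=\operatorname{diag}(a_1,\dots,a_n)$. The basis vector $e_1$ then represents a right singular vector of $V$ for its smallest singular value. We write $x'=x-x_1e_1$. The vector $z$ solves

$$A^{-1}z+G(z-h)=0. \tag{6}$$

We first compare (6) with an equation in which the Gaussian matrix is replaced by a Gaussian vector. Such auxiliary equations are familiar from Gordon's inequalities [8]. Here the comparison holds between the laws of the solutions. The orthogonal expansion of the determinant in the proof is also used in [4].

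**Lemma 3** *Let $w=Ag$, and for $\|w\|<1$ let $\rho(w)=h\cdot w+\sqrt{1-\|w\|^2+(h\cdot w)^2}$. Then, for every Borel set $B$,*

$$\mathbb P(z\in B)\ge\mathbb P\big(\|w\|<1,\ w/\rho(w)\in B\big). \tag{7}$$

*If $\tau\le\bar\tau<1$, then, with $C$ depending only on $\bar\tau$,*

$$\mathbb P(\|z\|>t)\le4\tau/t^2\ \ (0<t\le1),\qquad\mathbb P(\|z\|>t)\le C\tau/t\ \ (t\ge1), \tag{8}$$

$$\lambda(V,h)\le\tfrac12\log(4\tau)+C\tau,\qquad\mathbb E\log(1+\|z\|^2)\le C\tau. \tag{9}$$

*Proof* The vector $y=h-z$ solves $(I+AG)y=h$. Write $y=v/\rho$ with $v\in S$ and $\rho>0$. Let $p$ be the density of $w$, and let the columns of $Q$ be an orthonormal basis of $v^\perp$.

The density of $(I+AG)y-h$ at zero is $\rho^np(\rho h-v)$. When this vector vanishes, $|\det(I+AG)|=\rho\,|\det[h,(I+AG)Q]|$. Also $GQ$ is independent of $Gv$, and $dy=\rho^{-n-1}d\rho\,dv$. By (G3), the pair $(\rho,v)$ has density

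$$p(\rho h-v)J(v),\qquad J(v)=\mathbb E\,\big|\det[h,(I+AG)Q]\big|. \tag{10}$$

Choose an orthonormal basis $U$ of $h^\perp$ for which $U^TAA^TU$ is diagonal. Up to sign, the determinant in (10) equals $\det(U^TQ+U^TAGQ)$. The rows of this matrix have the form $\ell_i+c_ig_i$, where $\|\ell_i\|\le1$, $\sum c_i^2\le\tau$, and the $g_i$ are independent standard Gaussian vectors.

Expand the determinant multilinearly in the rows. The terms are indexed by the set $I$ of rows in which the random part is taken, and they are orthogonal in $L^2$. The term $I=\emptyset$ equals $\pm h\cdot v$. By Hadamard's inequality, the term $I$ has second moment at most $|I|!\prod_{i\in I}c_i^2$. These bounds sum to at most $\sum_k\tau^k$. Hence

$$J(v)\ge|h\cdot v|,\qquad\text{and}\qquad J(v)\le(1-\tau)^{-1/2}\ \text{ if }\tau<1. \tag{11}$$

The map $(\rho,v)\mapsto\rho h-v$ has Jacobian $|h\cdot v|$. Each point $w$ of the open unit ball has exactly one preimage. At that preimage $\rho=\rho(w)$ and $z=w/\rho$. Thus (10) and (11) give (7).

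Since $\rho(w)\ge1-\|w\|$, inequality (7) yields $\mathbb P(\|z\|>t)\le\mathbb P(2\|w\|>t)$ for $t\le1$. This proves the first part of (8), and also $\mathbb E\min\{\|z\|^2,1\}\le4\tau$.

Next let $\delta=(1-\sqrt{\bar\tau})/3$ and fix $\rho\le\delta$. The function $H(t)=\mathbb P(\|w-\rho h\|\le t)$ is a marginal of a log-concave function, so it is log-concave [13]. By Markov's inequality, $H(1-\delta)\ge1-\tau/(1-2\delta)^2$. Therefore

$$\int_Sp(\rho h-v)\,dv=H'(1)\le\frac{H'(1)}{H(1)}\le-\frac{\log H(1-\delta)}{\delta}\le C\tau.$$

By (11), the density of $\rho$ is at most $C\tau$ on $(0,\delta]$. Since $\|z\|\le1+1/\rho$, the second part of (8) follows for $t\ge1+1/\delta$. For the remaining $t\ge1$ use $\mathbb P(\|z\|>1)\le4\tau$.

In particular $\mathbb E\log^+\|z\|\le C\tau$. Together with $\mathbb E\min\{\|z\|^2,1\}\le4\tau$ and Jensen's inequality, this gives (9). $\square$

For larger noise we integrate exactly over the first row $g^T$ of $G$. Write $\mathbb E_1$ for this integration, with the other rows fixed. Almost surely, rows $2,\dots,n$ of (6) define a line

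$$L=\{z^\circ+tu:t\in\mathbb R\},\qquad\|u\|=1,\quad z^\circ\perp u.$$

Put

$$d=\|z^\circ\|,\qquad\alpha=h\cdot u,\qquad\omega=\sqrt{1-\alpha^2},\qquad m=z^\circ+\alpha u,\qquad\beta=\|h-m\|.$$

Thus $d$ and $\beta$ are the distances from $0$ and from $h$ to $L$. The identity $h-\alpha u=z^\circ+(h-m)$ shows that $\omega,d,\beta$ are the sides of a triangle.

The first row of (6) gives $z=z^\circ+Tu$, where

$$T=\alpha+Z/D,\qquad D=su_1+g\cdot u,\qquad Z=g\cdot(h-m)-sm_1.$$

Given $L$, the variables $D\sim N(su_1,1)$ and $Z\sim N(-sm_1,\beta^2)$ are independent. Since $\|z\|=|T+id|$, we obtain

$$\mathbb E_1\log\|z\|=\Gamma-\kappa(su_1),\qquad\Gamma=\mathbb E_1\log|(\alpha+id)D+Z|-\mathbb E\log|\gamma|. \tag{12}$$

By (G2), centering $D$ and $Z$ does not increase $\Gamma$. After centering, $Z/D$ has the Cauchy law with scale $\beta$. The Poisson formula for the half-plane then gives

$$\Gamma\ge\log|\alpha+i(d+\beta)|=\tfrac12\log\big(1+(d+\beta)^2-\omega^2\big)\ge0. \tag{13}$$

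So in (12) the term $\kappa(su_1)$ is a contraction and $\Gamma$ is an expansion. The next three lemmas compare them.

**Lemma 4** *Let $s\le s_0$ and $b\le1/2$. Then, with $c',C'>0$ depending only on $s_0$,*

$$\lambda(V,h)+\mathbb E\big(\|z'\|^2/\|z\|^2\big)\le-c's^2+C'b\,(\|h'\|+b+s).$$

*Proof* Constants in this proof may depend on $s_0$. Let $A_0=\operatorname{diag}(0,a_2,\dots,a_n)$ and $\zeta(h)=(I+A_0G)^{-1}A_0Gh$. Lemma 3 does not use the ordering of the $a_i$. Letting the first diagonal entry tend to zero in (9), we get $\mathbb E\log(1+\|\zeta(h)\|^2)\le Cb^2$ by Fatou's lemma.

We have $\zeta(h)\in L$, so $d\le\|\zeta(h)\|$. The vector $e_1-\zeta(e_1)$ is parallel to $u$, and $\zeta(e_1)\perp e_1$. Hence $\|u'\|^2=\|\zeta(e_1)\|^2/(1+\|\zeta(e_1)\|^2)$. Since $x/(1+x)\le\log(1+x)$, it follows that

$$\mathbb E\log(1+d^2)\le Cb^2,\qquad\mathbb E\min\{d,1\}\le Cb,\qquad\mathbb E\|u'\|^2\le Cb^2. \tag{14}$$

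We claim that

$$\mathbb E_1\Big[\log\|z\|+\frac{\|z'\|^2}{\|z\|^2}\Big]\le-\kappa(su_1)+C\big[\min\{d,1\}(s+\|h'\|)+\log(1+d^2)+\|u'\|^2\big]. \tag{15}$$

Note that $TD=\alpha D+Z=g\cdot(h-z^\circ)-sz^\circ_1$. Thus $\mathbb E_1|(\alpha+id)D+Z|^2\le C(1+d^2)$. If $d>1/4$, Jensen's inequality gives $\Gamma+1\le C\log(1+d^2)$, and (15) follows from (12).

Let $d\le1/4$. From $\|z'\|/\|z\|\le\|u'\|+d/\|z\|$ and $d^2/\|z\|^2\le\log(1+d^2/T^2)$ we get

$$\log\|z\|+\|z'\|^2/\|z\|^2\le\log|T|+2\|u'\|^2+\tfrac52\log(1+d^2/T^2).$$

Since $|h\cdot z^\circ|\le d\omega$ and $\|h-z^\circ\|\ge3/4$, Lemma 1 gives

$$\mathbb E_1\log|T|=\log\|h-z^\circ\|+\kappa\Big(\frac{sz_1^\circ}{\|h-z^\circ\|}\Big)-\kappa(su_1)\le d\omega+Cd^2-\kappa(su_1).$$

It remains to bound the density of $T$ at points $|t|<1/4$. Put $x=z^\circ+tu$, so that $\|x\|\le1/2\le\|x-h\|$, and put $v=(x-h)/\|x-h\|$. The number $T$ is the zero of $Y(t)=sx_1+g\cdot(x-h)$, and $Y'=D$. The density of $Y(t)$ is at most $1$. On $\{Y(t)=0\}$ we have $|g\cdot v|\le s$. The component of $u$ orthogonal to $v$ has length $\beta/\|x-h\|\le2\beta$.

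By (G3), the density of $T$ at $t$ is therefore at most $2(s+\beta)$. Since $\int_{\mathbb R}\log(1+d^2/t^2)\,dt=2\pi d$,

$$\mathbb E_1\log(1+d^2/T^2)\le16d^2+4\pi d(s+\beta).$$

The inequalities $\beta\le\omega+d$ and $\omega\le\|h'\|+\|u'\|$ now prove (15).

Finally, $\kappa(su_1)\ge cs^2(1-\|u'\|^2)$ by Lemma 1. Take expectations in (15) and use (14). $\square$

For lower bounds we need to know that the triangle in (13) is often nondegenerate.

**Lemma 5** *The following estimates hold:*

*(i) $\mathbb P(d\le t\bar b)\le6t$ for all $t>0$;*

*(ii) $\mathbb P\big(\beta\ge\|h'\|/(1+5a_2)\big)\ge7/8$;*

*(iii) $\mathbb P(\omega^2\le d^2+\beta^2)\ge1/2$;*

*(iv) $\mathbb E\min\{s^2u_1^2,1\}\le C/b^2$.*

*Proof* Let $M$ consist of rows $2,\dots,n$ of $A^{-1}+G$. Let $f$ and $\xi$ consist of entries $2,\dots,n$ of $A^{-1}h$ and $Gh$, respectively. With $M^+$ the pseudoinverse,

$$Mh=f+\xi,\qquad z^\circ=M^+\xi,\qquad h-m=M^+f.$$

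(i) The matrix $N=M-\xi h^T$ is independent of the standard Gaussian vector $\xi$. It has independent rows, and almost surely full row rank. From $Nz^\circ=(1-h\cdot z^\circ)\xi$ we get $d\ge(1-d)\|N^+\xi\|$.

Let $\delta_i$ be the distance from the row of $N$ with index $i\in\{2,\dots,n\}$ to the span of its other rows. This span has codimension two, so $\mathbb E\delta_i^2\le a_i^{-2}+2$. We use the negative second moment identity $\|N^+\|_F^2=\sum\delta_i^{-2}$ (see [18]). By concavity of the harmonic mean,

$$\mathbb E\|N^+\|_F^{-2}\le\Big(\sum_{i\ge2}\frac{a_i^2}{1+2a_i^2}\Big)^{-1}\le\frac{1+2b^2}{b^2}\le\frac3{\bar b^2}.$$

For $t\le1/2$, (G4) gives $\mathbb P(d\le t\bar b)\le\mathbb P(\|N^+\xi\|\le2t\bar b)\le2\sqrt{3e}\,t\le6t$. For larger $t$ the claim is trivial.

(ii) Assume $h'\ne0$, and put $y=h-m$ and $p=Ah'/\|Ah'\|$. The equation $(A^{-1}+G)y=A^{-1}h$ holds in rows $2,\dots,n$. Multiplying it by $(Ah')^T$ gives

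$$h'\cdot y+\|Ah'\|\,(G^Tp)\cdot y=\|h'\|^2.$$

The $n-2$ combinations of rows orthogonal to $e_1$ and $p$ are independent of $G^Tp$. They confine $y$ to an affine plane, and hence to a linear space of dimension at most three. By Markov's inequality, the projection of $G^Tp$ onto this space has norm at most $5$ with probability at least $22/25$. On that event $\|h'\|^2\le\beta\|h'\|(1+5a_2)$.

(iii) The matrix $\Sigma=M(I-hh^T)M^T$ is almost surely positive definite, and it is independent of $\xi$. Write $\langle x,y\rangle=x^T\Sigma^{-1}y$. Since $MM^T=\Sigma+(f+\xi)(f+\xi)^T$, the Sherman–Morrison formula gives

$$\frac{\omega^2-d^2-\beta^2}2=\xi^T(MM^T)^{-1}f=\frac{\langle f,\xi\rangle+\langle f,\xi\rangle^2-\langle f,f\rangle\langle\xi,\xi\rangle}{1+\langle f+\xi,f+\xi\rangle}.$$

By the Cauchy–Schwarz inequality, this is nonpositive when $\langle f,\xi\rangle\le0$. That event has probability at least $1/2$.

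(iv) For $i\ge2$, let $H_i$ be the two-dimensional null space of the rows of $A^{-1}+G$ other than $1$ and $i$. It contains $u$. Let $\pi_1$ and $\pi_i$ be the lengths of the projections of $e_1$ and $e_i$ onto $H_i$, so that $|u_1|\le\pi_1$. In the rows defining $H_i$, columns $1$ and $i$ are purely Gaussian. Therefore $\pi_1$ and $\pi_i$ have the same law.

In a suitable orthonormal basis of $H_i$, the projection of row $i$ is $(\pi_i/a_i+\gamma_1,\gamma_2)$, with $\gamma_1,\gamma_2$ standard Gaussian and independent of each other and of $H_i$. Since $u$ is orthogonal to this projection,

$$u_i^2=\frac{\pi_i^2\gamma_2^2}{(\pi_i/a_i+\gamma_1)^2+\gamma_2^2}.$$

Restricting to $|\gamma_1|\le1\le|\gamma_2|\le2$ and using $1/a_i\ge s$, we get

$$\mathbb Eu_i^2\ge c\,\mathbb E\min\{\pi_i^2,a_i^2\}\ge c\,a_i^2\,\mathbb E\min\{s^2u_1^2,1\}.$$

Sum over $i\ge2$ and use $\|u\|=1$. $\square$

**Lemma 6** *(i) We always have $\lambda(V,h)\ge-s^2/2$.*

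*(ii) If $\|h'\|\ge1/2$ and $b\le1$, then $\lambda(V,h)\ge cb-s^2/2$.*

*(iii) There is an absolute constant $C_0$ such that $\sqrt\tau\,b\ge C_0$ implies $\lambda(V,h)>0$ for all $h\in S$.*

*Proof* By (12) and Lemma 1, $\lambda\ge\mathbb E\Gamma-s^2/2$. With (13), this proves (i).

Let $\mathcal E$ be the event that $d\ge\bar b/48$ and that the events in Lemma 5(ii) and (iii) occur. Then $\mathbb P(\mathcal E)\ge1/4$. On $\mathcal E$, by (13),

$$\Gamma\ge\tfrac12\log(1+2d\beta)\ge c\,\bar b\min\{\beta,1\}. \tag{16}$$

Under the hypotheses of (ii) we have $a_2\le1$, so $\beta\ge1/12$ on $\mathcal E$. This proves (ii).

For (iii), we first show that on $\mathcal E$

$$\Gamma\ge c_1r\bar b-r^2\qquad\text{whenever }0<r\le\min\{s,1\}, \tag{17}$$

with an absolute constant $c_1\in(0,1]$. If $\beta\ge r/12$, this follows from (16).

Suppose $\beta<r/12$. Since $a_2\le1/r$, the definition of $\mathcal E$ forces $\|h'\|<1/2$. Hence $|m_1|\ge1/2$, and $|Z|\ge r/2$ with conditional probability at least $1/2$. Moreover $\|m\|\le2$ and

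$$\|m\|^2=|\alpha+id|^2=1-\omega^2+d^2\ge1-\beta^2.$$

Integrating first over $D$ and using Lemma 1, we obtain

$$\Gamma=\log\|m\|+\mathbb E_1\kappa\Big(su_1+\frac Z{\alpha+id}\Big)\ge-r^2+c\,\mathbb E_1\min\Big\{\frac{d|Z|}{\|m\|^2},1\Big\}.$$

This proves (17).

The choice $r=\min\{s,c_1\bar b/2\}$ gives $\Gamma\ge4c_2\bar b\min\{s,\bar b\}$ on $\mathcal E$, where $c_2=c_1^2/16$. If $s\le c_2\bar b$, then $\lambda\ge c_2\bar bs-s^2/2>0$.

Suppose instead that $s>c_2\bar b$. Then

$$C_0\le(a_1+b)b\le(1+1/c_2)\max\{1,b^2\}.$$

So $b$ is large when $C_0$ is large. In particular $\bar b=1$, and $\Gamma\ge4c_2^2$ on $\mathcal E$.

By Lemma 5(iv), the event $\mathcal B=\{s|u_1|>1\}$ has probability at most $C/b^2$. On $\mathcal B$ we use $\|z\|\ge d$, and outside $\mathcal B$ we use (12). Lemma 5(i) bounds $\mathbb E(\log^-d)^2$ by an absolute constant. Thus

$$\lambda\ge4c_2^2\big(\tfrac14-\mathbb P(\mathcal B)\big)-\tfrac12\mathbb E\min\{s^2u_1^2,1\}-C\,\mathbb P(\mathcal B)^{1/2}\ge c_2^2-C/b.$$

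This is positive for large $C_0$. $\square$

## 5 Convergence of the randomly perturbed method

We can now determine the admissible levels in terms of the quantities (4).

**Theorem 7** *There are absolute constants $c,C>0$ with the following properties. Let $n\ge2$, let $F$ satisfy Assumption A, and let $V$ range over $\partial_BF(x^*)$.*

*(a) Every $\sigma\le c\min_V\underline\sigma(V)$ is admissible.*

*(b) Every $\sigma\ge C\max_V\overline\sigma(V)$ is destructive.*

*(c) If $\partial_BF(x^*)=\{V\}$, in particular if $F$ is continuously differentiable, then every $\sigma\le c\,\overline\sigma(V)$ is admissible.*

*(d) For every nonsingular $n\times n$ matrix $W$ there is a piecewise linear $F$ satisfying Assumption A such that all elements of $\partial_BF(x^*)$ have the singular values of $W$, and every $\sigma\ge C\underline\sigma(W)$ is destructive.*

*Proof* We use (5) throughout. Part (b) follows from Lemma 6(iii) and Proposition 2(ii) with $\phi=0$.

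By (9), there is an absolute constant $\tau_0\in(0,1/2]$ such that $\lambda(V,h)<0$ whenever $\tau\le\tau_0$. Suppose that $\tau>\tau_0$, and that $\tau b\le c^3$ or $\sqrt\tau\,b\le c^2$. For small $c$ we then have $b^2\le\tau_0/2\le a_1^2$. So Lemma 4 applies with the absolute constant $s_0=\sqrt{2/\tau_0}$.

(a) If $\tau>\tau_0$, then $b\le c^3/\tau\le c^3s^2$. Lemma 4 gives $\lambda\le-c's^2+C'(2+s_0)c^3s^2$, which is negative for small $c$. Thus $\lambda<0$ on all of $\mathcal K$, and Proposition 2(i) applies with $\phi=0$.

(c) If $\tau\le\tau_0$, take $\phi=0$ again. Otherwise $b\le c^2s$. Since there is only one matrix, $\phi(h)=\|h'\|^2$ is a single continuous function on $S$. Lemma 4 gives

$$\Lambda\le-c's^2+C'b(b+s)+C'b\|h'\|-\|h'\|^2\le-c's^2+C'b(b+s)+\tfrac14C'^2b^2.$$

This is negative for small $c$.

(d) Multiplying $W$ on the right by an orthogonal matrix, we may assume that $v=(1,-1,0,\dots,0)^T/\sqrt2$ is a right singular vector for its smallest singular value. Put

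$$F(x)=W(|x_1|,|x_2|,x_3,\dots,x_n)^T,\qquad x^*=0.$$

The elements of $\partial_BF(x)$ are the matrices $WE$, where $E=\operatorname{diag}(\pm1,\pm1,1,\dots,1)$ and the first two entries of $Ex$ are nonnegative. Since $WEx=F(x)$, Assumption A holds.

For $(WE,h)\in\mathcal K$, the relevant singular vector is $Ev$, and

$$|h\cdot Ev|=\big||h_1|-|h_2|\big|/\sqrt2\le1/\sqrt2.$$

So $\|h'\|\ge1/2$ in the notation of Section 4.

Now let $\tau b\ge C^3$ with $C$ large. If $b\ge1$, then $\sqrt\tau\,b\ge C^{3/2}$, and $\lambda>0$ by Lemma 6(iii). If $b\le1$, then $a_1^2\ge\tau/2$, so $b\ge C^3s^2/2$, and $\lambda>0$ by Lemma 6(ii). Proposition 2(ii) completes the proof. $\square$

**Remark**

(i) The proof explains the two exponents. Suppose that $s$ and $b$ are small. With a single matrix, the error aligns with the weakest singular direction, and the expansion is of order $b(b+s)$. In example (d) this direction changes whenever the iterate approaches it, and the expansion remains of order $b$. In both cases it competes with a contraction of order $s^2$.

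(ii) The ratio of $\underline\sigma(V)$ to the smallest singular value of $V$ has order $(\|V^{-1}\|/\nu(V))^{1/3}$ when $\nu(V)\le\|V^{-1}\|$. Hence a typical single entry of $\tilde V_k$ may be far larger than the distance from $V_k$ to the singular matrices. Convergence is slow when this happens for all $V$, because $\lambda\ge-s^2/2$.

When many singular values contribute to $\|V^{-1}\|_F$, the constant in the threshold can be identified. The restriction $\tau<1$ below also appears in the spectral theory of large deformed random matrices [3].

**Theorem 8** *For every $\varepsilon\in(0,1/4)$ there is $R$, depending only on $\varepsilon$, with the following property. Let $F$ satisfy Assumption A, and let $\|V^{-1}\|_F\ge R\|V^{-1}\|$ for all $V\in\partial_BF(x^*)$. Let $\tau_-$ and $\tau_+$ be the minimum and maximum of $\sigma^2\|V^{-1}\|_F^2$ over these matrices, and assume $\tau_+\le1-\varepsilon$.*

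*Then $\sigma$ is admissible if $\tau_+\le\frac12-\varepsilon$, and destructive if $\tau_-\ge\frac12+\varepsilon$. Almost surely on the event that an exact run converges to $x^*$, all limit points of $\|x^{(k)}-x^*\|^{1/k}$ lie in*

$$\Big[e^{-\varepsilon}\sqrt{\tau_-/(1-\tau_-)},\ \ e^{\varepsilon}\sqrt{\tau_+/(1-\tau_+)}\Big].$$

*Proof* We have $\big|\frac12\log\frac\tau{1-\tau}\big|\ge2|\tau-\frac12|$. By Proposition 2, it therefore suffices to prove that

$$\Big|\lambda(V,h)-\tfrac12\log\frac\tau{1-\tau}\Big|\le\varepsilon \tag{18}$$

whenever $\tau\le1-\varepsilon$ and $a_1^2/\tau$ is small enough.

Take any sequence of data $(n,A,h)$ with $\tau\le1-\varepsilon$ and $a_1^2/\tau\to0$. For $w=Ag$,

$$\mathbb E\|w\|^2=\tau,\qquad\operatorname{Var}(\|w\|^2/\tau)\le2a_1^2/\tau,\qquad\mathbb E(h\cdot w)^2\le a_1^2.$$

Hence $\mathbb P(\|w\|<1)\to1$, and both $\|w\|/\sqrt\tau$ and $\rho(w)/\sqrt{1-\tau}$ tend to $1$ in probability. By (7), $\log\|z\|-\frac12\log\frac\tau{1-\tau}$ tends to $0$ in probability.

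These variables are uniformly integrable. Indeed, (8) gives $\mathbb P(\|z\|>t\sqrt\tau)\le C(\varepsilon)/t$ for $t\ge1$. Eventually $b^2\ge\tau/2$, so $\|z\|\ge d$ and Lemma 5(i) give $\mathbb P(\|z\|\le t\sqrt\tau)\le9t$. The expectations therefore tend to zero, which proves (18). $\square$

## 6 Application in optimization

Consider the penalized problem

$$\min_{x\in\mathbb R^n}\ \psi(x)+P\sum_{i=1}^{l}\big(\max\{0,\psi_i(x)\}\big)^2,\qquad P>0, \tag{19}$$

where $\psi$ and the $\psi_i$ are convex and twice continuously differentiable. Let $F$ be the gradient of this objective, and let $x^*$ be a minimizer.

**Corollary 9** *If $n\ge2$ and $H=\nabla^2\psi(x^*)$ is positive definite, then every $\sigma\le c\,\underline\sigma(H)$ is admissible for (19).*

*Proof* The map $F$ is piecewise continuously differentiable, hence semismooth. Every $V\in\partial_BF(x^*)$ is the sum of $H$ and a positive semidefinite matrix. The ordered eigenvalues of $V^{-1}$ are thus at most those of $H^{-1}$, so $\underline\sigma(V)\ge\underline\sigma(H)$. Apply Theorem 7(a). $\square$

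For instance, suppose that the $j$th smallest eigenvalue of $H$ is at least $j^p$ with $p>1/2$. The resulting level is then bounded below independently of $n$, of $P$ and of the number of constraints. Operator norm estimates give only order $n^{-1/2}$.

The map in Theorem 7(d) is not injective. The last result shows that the exponent $2/3$ also occurs in strongly convex minimization.

**Proposition 10** *There is an absolute constant $C$ with the following property. For every sufficiently small $\varepsilon>0$ there is a strongly convex, continuously differentiable, piecewise quadratic function $\psi$ on $\mathbb R^2$ with minimizer $0$ such that*

*(i) every $V\in\partial_B\nabla\psi(0)$ has smallest eigenvalue at least $\varepsilon$ and largest eigenvalue at least $1$, so that $\overline\sigma(V)\ge\sqrt\varepsilon/2$;*

*(ii) the level $\sigma=C\varepsilon^{2/3}$ is destructive for $F=\nabla\psi$.*

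*Proof* For $0<\delta\le1/50$ put

$$\psi(x)=\frac\varepsilon2\|x\|^2+(1+\delta)\min_y\Big\{\frac12\|y\|_\infty^2+\frac1{2\delta}\|x-y\|^2\Big\}.$$

The minimum is a Moreau envelope, so $\psi$ is strongly convex with a Lipschitz gradient. It is quadratic on each of eight cones.

On the *wide* cones $(1+\delta)|x_2|\le|x_1|$ and $(1+\delta)|x_1|\le|x_2|$, the Hessians are $\operatorname{diag}(1+\varepsilon,\varepsilon)$ and $\operatorname{diag}(\varepsilon,1+\varepsilon)$, respectively. The four remaining *thin* cones lie within angle $\delta$ of the diagonals. On these, the Hessian has the eigenvalue $\varepsilon+\frac{1+\delta}{2+\delta}$ along the diagonal and $\varepsilon+1+1/\delta$ across it. This proves (i). The set $\mathcal K$ consists of these Hessians, each paired with the unit vectors of its closed cones.

For a wide pair we have $\|h'\|\ge1/2$, $b=\sigma/(1+\varepsilon)$ and $s=\varepsilon/\sigma$. Take $C$ large, and then $\varepsilon$ so small that $\sigma\le1$. Lemma 6(ii) gives $\lambda\ge\lambda_0>0$, with $\lambda_0$ independent of $\delta$. For a thin pair, Lemma 6(i) gives $\lambda\ge-2/\sigma^2$.

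Let $\vartheta(h)$ be the angle between $h$ and the nearest diagonal, and put

$$\chi_\delta(h)=\max\{0,\min\{1,2-\vartheta(h)/\delta\}\}.$$

For a thin pair, $\chi_\delta(h)=1$, $a_1\le2$ and $\delta/6\le a_2/a_1\le2\delta$. In the eigenbasis, the vector of Lemma 3 is $w=(a_1\gamma_1,a_2\gamma_2)$. Consider the event

$$\gamma_1^2+\gamma_2^2<1/4,\qquad24\le|\gamma_2/\gamma_1|\le25,$$

whose probability is an absolute constant $p_0>0$. On this event $\|w\|<1$ and $\chi_\delta(\hat w)=0$. By (7), $\mathbb E\chi_\delta(\hat z)\le1-p_0$. With $\phi=-3\chi_\delta/(p_0\sigma^2)$, it follows that $\Lambda\ge1/\sigma^2$ for all thin pairs.

The two wide Hessians do not depend on $\delta$, and $z$ has a density by (10). For each of them, $\mathbb E\chi_\delta(\hat z)$ is continuous in $h$ and decreases to $0$ as $\delta\downarrow0$. By Dini's theorem, the convergence is uniform on $S$. So for small $\delta$ we have $\Lambda\ge\lambda_0/2$ for all wide pairs. Proposition 2(ii) proves (ii). $\square$

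## 7 Conclusions

For independent Gaussian errors in the iteration matrices, the admissible level under Assumption A lies between constant multiples of $\min_V\underline\sigma(V)$ and $\max_V\overline\sigma(V)$, with constants independent of the dimension. Smooth equations attain the upper order, and piecewise linear equations with the same singular values can attain the lower one. Nonsmoothness can therefore reduce the tolerance to noise by an unbounded factor, and this happens already for strongly convex minimization in the plane.

We have not optimized the absolute constants. Only the bounds on $\sigma$ are claimed to be independent of $n$; the radius of convergence and the residual tolerance may depend on it. The proofs rely on the Gaussian law, so they do not cover symmetric, sparse or other structured perturbations.
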